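# Guaranteed Outliers Under Interval Uncertainty: After Linear Preprocessing, a Random Measurement Is Classified Exactly in Polylogarithmic Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ normal values of a quantity are known only up to intervals. A new measurement $x$ is a *guaranteed outlier* if it violates the $k_0$-sigma rule for every choice of values from these intervals. Deciding this is NP-hard. However, $x$ is a fresh measurement, so it is natural to ask what happens when the intervals are arbitrary and only $x$ is random.

For each fixed $k_0>1$, we give a deterministic algorithm that is correct on all inputs and preprocesses the intervals in $O(n)$ arithmetic steps. If the density of $x$ is at most $\phi/s$, where $s$ is the standard deviation of the interval endpoints, then classifying $x$ takes $O(1+\phi\log^4 n)$ expected steps. The second moment of this time is $O(1+\phi n^4)$. For rational $k_0$, a polynomial bound on any higher moment of the bit running time would give a randomized Subset Sum algorithm that is truly sublinear in the target.

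The main tool is a new worst-case approximation scheme for the outlier thresholds. It also approximates the smallest possible degree of outlier-ness of a guaranteed outlier.

## 1 Introduction

**Guaranteed outliers.** For normal values $x_1,\ldots,x_n$, where $n\ge2$, put

$$E=\frac1n\sum_i x_i,\qquad M=\frac1n\sum_i x_i^2,\qquad V=M-E^2,\qquad \sigma=\sqrt V .$$

The $k_0$-sigma rule accepts a new value $x$ if it lies between $L=E-k_0\sigma$ and $U=E+k_0\sigma$. Throughout, $k_0>1$ is fixed, and the constants in $O(\cdot)$ depend only on $k_0$.

Kreinovich, Longpré, Patangay, Ferson, and Ginzburg [11] studied this rule when all we know is that $x_i\in[\underline x_i,\overline x_i]$. Let $\underline L$ be the minimum of $L$ and $\overline U$ the maximum of $U$ on the resulting box. A value $x$ is a *guaranteed outlier* if every point of the box rejects it, that is, if $x<\underline L$ or $x>\overline U$. They proved that computing $\underline L$ and $\overline U$ is NP-hard.

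**The question.** The two parts of the input have different origins. The intervals are a stored record, and they may well be badly arranged: many may overlap or be nested. The value $x$ is measured afterwards, and it carries its own noise. Is the randomness of this one number enough to make *exact* detection fast for *every* collection of intervals? We show that it is.

To measure the randomness, let $\widetilde x_i$ and $\Delta_i$ be the midpoint and the half-width of the $i$-th interval, and let $\widetilde E$ be the mean of the midpoints. The standard deviation $s$ of the $2n$ endpoints is given by

$$s^2=\frac1n\sum_i\left((\widetilde x_i-\widetilde E)^2+\Delta_i^2\right).$$

We assume $s>0$, since otherwise the box is a single point.

**Definition.** A random variable $x$ is *$\phi$-spread* if $\Pr(x\in I)\le\phi\,|I|/s$ for every interval $I$ of length $|I|\ge4^{-n}s$.

Any variable with density at most $\phi/s$ is $\phi$-spread. For example, an arbitrary quantity plus an independent error uniform on $[-\Delta,\Delta]$ is $\phi$-spread with $\phi=s/(2\Delta)$. The lower limit on $|I|$ also admits fine discrete distributions.

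Except in Section 4, a *step* is an arithmetic operation, a square root, or a comparison.

**What was known before.** The efficient exact algorithms that we know of either restrict the intervals or make them random.

- The algorithm of [11] takes $O(2^Cn^2)$ steps if at most $C$ suitably narrowed intervals share a point.
- Dantsin et al. [8] give a fast algorithm when no narrowed interval is nested in another.
- Černý and Hladík [5] give a pseudopolynomial algorithm for the related $t$-ratio.
- For the related problem of maximizing $V$, Rada, Černý, and Sokol [14] obtain almost linear expected time when the midpoints and half-widths are suitable i.i.d. samples.

For a fixed $x$, the outlier test can be written as the minimization of a *half-product* [2]. The approximation schemes for half-products in [9, 10] take $O(n^2/\varepsilon)$ steps for relative error $\varepsilon$. In the procedure of Section 3, a running time of this order would give the bound $O(1+\phi n^3)$ for the expected time, and no polynomial bound for the second moment. We therefore improve the dependence on both $n$ and $\varepsilon$.

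Several of our ingredients are standard:

- raising the precision until the answer is certified, as in Beier and Vöcking [3], who perturb many coefficients independently;
- approximating a convex function by $O(\varepsilon^{-1/2})$ linear pieces [15];
- merging pruned lists along a tree, as in knapsack approximation [7];
- prune-and-search by medians, used for interval variance in [16].

All proofs are collected in Section 7.

## 2 Approximating the Outlier Thresholds

For later use, we allow any $k\ge k_0$. Let $U_k=E+k\sigma$, and let $\overline U_k$ be its maximum on the box. It suffices to treat $\overline U_k$, because changing all signs turns the lower threshold into the upper one. Put

$$\alpha=1/k,\qquad \beta=1+\alpha^2\in(1,2),\qquad c=(1-1/k_0)/2 .$$

Since $U_k$ is convex, its maximum is attained at a vertex. If $\sqrt{1-2/n}<1-c$, then $n$ is bounded by a constant and we try all vertices. So assume that $\sqrt{1-2/n}\ge1-c$.

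**Preparation.**

- Shift the data so that $\widetilde E=0$, and rescale them so that $1/2\le s\le1$.
- Fix $x_i=\overline x_i$ if $\widetilde x_i>2$. Fix $x_i=\underline x_i$ if $\widetilde x_i<-4$ or $\Delta_i=0$. Let $F$ be the set of remaining indices.
- Identify $I\subseteq F$ with the vertex that takes upper endpoints on $I$ and lower endpoints on $F\setminus I$.

With $w_i=2\Delta_i/n$, we store a set $I$ as the pair

$$e(I)=\sum_{i\in I}w_i,\qquad m(I)=\sum_{i\in I}2\widetilde x_iw_i .$$

Its vertex has $E=E_0+e(I)$ and $M=M_0+m(I)$, where $E_0$ and $M_0$ correspond to $I=\emptyset$. To each $I$ we attach a line

$$\lambda\mapsto f_\lambda(I)=m(I)-\beta\,e(I)^2+\lambda\,e(I).$$

**Thinning.** For a nonempty $J\subseteq F$ whose midpoints range from $\widetilde x_{\min}$ to $\widetilde x_{\max}$, put

$$\lambda^-=-2\widetilde x_{\max},\qquad \lambda^+=-2\widetilde x_{\min}+4e(J),\qquad R_J=\lambda^+-\lambda^-+e(J).$$

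A list of subsets of $J$, sorted by $e$, is *thinned with $q$ cells* as follows.

- Compute the upper envelope of its lines on $[\lambda^-,\lambda^+]$. Let $I_j$ be the set on top on the $j$-th piece $[\mu_j,\mu_{j+1}]$.
- The numbers $\tau_j=\mu_j+e(I_j)$ increase and lie in $[\lambda^-,\lambda^-+R_J]$. Cut this interval into $q$ equal cells.
- Keep the first and the last $I_j$ of each cell, together with $\emptyset$ and $J$.

**The algorithm.** Given $\varepsilon>0$, put $\eta=c\varepsilon/4$. If $\eta\ge2/n$, use the first method below. Otherwise, use the second method if $\varepsilon^{-1}\log^3n\le n^{3/2}\varepsilon^{-1/2}$, and the third if not.

- *Prefixes.* Order $F$ by decreasing midpoint, and consider the initial segments of this order. The best one is found by median selection, without sorting.
- *Tree.* Sort $F$ by midpoint and build a balanced binary tree on it, of depth at most $d=\lceil\log_2n\rceil$. A leaf $i$ has the list $\{\emptyset,\{i\}\}$. At an inner node $J$, form all unions of one set from each child's list, sort them, and thin with $q_J=\lceil\sqrt{6dR_J/\eta}\,\rceil$ cells.
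- *Chain.* Start with $\{\emptyset\}$ and add the indices of $F$ one at a time. For index $i$, merge the current list with its copy in which $i$ is added to every set, and thin with $q=\lceil11\sqrt{n/\eta}\,\rceil$ cells.

Let $U^*$ be the largest value of $U_k$ among the resulting sets. Return $[U^*,\,U^*+\varepsilon k/2]$, converted to the original units.

**Theorem 2.1.** *For arbitrary intervals, every $k\ge k_0$, and every $\varepsilon>0$, this algorithm returns an interval of length at most $\varepsilon ks$ that contains $\overline U_k$. It takes $O(n)$ steps if $\varepsilon\ge8/(cn)$, and otherwise*

$$O\!\left(\min\left\{\frac{\log^3n}{\varepsilon},\ \frac{n^{3/2}}{\sqrt\varepsilon}\right\}\right)$$

*steps.*

## 3 For a Random Measurement, Exact Detection Is Fast

Put $\varepsilon_j=2^{-j}\cdot8/(cn)$. The detection algorithm works in stages.

- Stage $j$ encloses $\underline L$ and $\overline U$ by applying Theorem 2.1 with $k=k_0$ and $\varepsilon=\varepsilon_j$. Stage 0 is the preprocessing.
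- If $x$ lies in neither enclosure, then we know its position relative to $\underline L$ and $\overline U$, and we answer. Otherwise, we go to the next stage.
- The first stage with $\varepsilon_j<4^{-n}$ is the last one. It tries all vertices and answers exactly.

**Theorem 3.1.** *For arbitrary intervals, the preprocessing takes $O(n)$ steps, and the algorithm decides correctly for every real $x$ whether $x$ is a guaranteed outlier. If $x$ is $\phi$-spread, then the number $T$ of steps after preprocessing satisfies:*

1. $\mathbb E\,T=O(1+\phi\log^4n)$;
2. $\Pr(T>t)=O(\phi n^3/t^2)$ *for all $t$ above a constant;*
3. $\mathbb E\,T^2=O(1+\phi n^4)$.

*Comments.*

- The algorithm does not need to know $\phi$ or the distribution of $x$.
- One test, including preprocessing, takes linear expected time as long as $\phi=O(n/\log^4n)$.
- Classifying $K$ measurements, each $\phi$-spread and with any dependence between them, takes $O(n+K+\phi K\log^4n)$ expected steps. With exactly known normal values, the cost would be of order $n+K$.
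- If the new measurement is itself an interval, compare its lower endpoint with $\overline U$ and its upper endpoint with $\underline L$. The same bounds hold if both endpoints are $\phi$-spread.
- For rational input and rational $k_0$, we can rescale by a power of 2 and decide all comparisons with square roots by squaring. All numbers then have polynomial length, so the bounds hold for bit operations up to a factor polynomial in the input length.

## 4 A Bound on Any Higher Moment Would Speed Up Subset Sum

In this section, $T$ counts bit operations. Let a *fine uniform distribution* be the uniform distribution on $\{0,\theta,2\theta,\ldots,H-\theta\}$, where $H\ge2s$ and $\theta\le4^{-n}s$ are powers of 2. Such a distribution is 1-spread. So for these distributions, our algorithm has $\mathbb E\,T^2$ polynomial in the input length.

**Theorem 4.1.** *Let $k_0>1$ be rational, and let $p>2$. Suppose that some algorithm detects guaranteed outliers correctly on all rational inputs. Suppose also that, for all rational intervals and every fine uniform distribution of $x$, its moment $\mathbb E\,T^p$ is bounded by a fixed polynomial in the maximal input length. Then Subset Sum with $\nu$ positive integers and target $B$ has a bounded-error randomized algorithm with running time $B^{2/p}\cdot\mathrm{poly}(\nu,\log B)$.*

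*Comment.* We know of no Subset Sum algorithm with running time $B^{1-\delta}\,\mathrm{poly}(\nu,\log B)$ for a constant $\delta>0$. In [1], such an algorithm was excluded under the Strong Exponential Time Hypothesis. The recently announced refutation of the Exponential Time Hypothesis [13] (see also [4]) removes this evidence. Theorem 4.1 should therefore be read as a reduction, and not as a proof that the exponent 2 is optimal.

## 5 Approximating the Degree of Outlier-Ness

The degree of outlier-ness of $x$ is defined in [11] as $r=|x-E|/\sigma$. Its minimum $\underline r$ on the box is the degree that can be guaranteed. Computing it exactly is NP-hard in general [12], and the algorithm of [11] needs restrictions on the intervals. Approximating it needs none.

**Theorem 5.1.** *For arbitrary intervals, every guaranteed outlier $x$, and every $\varepsilon\in(0,1)$, the value $\underline r$ can be computed with relative error at most $\varepsilon$ in*

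$$O\!\left(\left(n+\min\left\{\frac{\log^3n}{\varepsilon},\ \frac{n^{3/2}}{\sqrt\varepsilon}\right\}\right)\log\frac2\varepsilon\right)$$

*steps.*

## 6 Conclusions

Detecting guaranteed outliers is slow only for measurements that fall extremely close to a threshold. For a $\phi$-spread measurement with bounded $\phi$, this is so rare that exact detection costs, on average, only a polylogarithmic factor more than the classical rule, whatever the intervals are.

Two questions remain open. Can the factor $\log^4n$ be removed? Can the *exact* degree $\underline r$ of a random measurement be computed in expected polynomial time?

## 7 Proofs

For a real $y$, we use the function

$$Q_y=V-\alpha^2(y-E)^2=M-\beta E^2+2\alpha^2yE-\alpha^2y^2 .$$

It is nonnegative exactly when $y\in[E-k\sigma,E+k\sigma]$.

### Proof of Theorem 2.1

**1. Basic bounds.** After shifting and rescaling, we have $\frac1n\sum\Delta_i\le s$ and $\Delta_i^2\le ns^2$. Hence, everywhere on the box,

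$$|E|\le s\le1,\qquad M\le2s^2,\qquad \sum_iw_i\le2,\qquad w_i^2\le4/n. \tag{1}$$

By the Cauchy–Schwarz inequality, $U_k\le\sqrt{1+k^2}\sqrt M\le2ks$.

At a uniformly random vertex, the means of $E$ and $M$ are $0$ and $s^2$, and the mean of $E^2$ is at most $s^2/n$. So for $y=ks\sqrt{1-2/n}$, the mean of $Q_y$ is nonnegative, and some vertex has $U_k\ge y$. Since $1-c-1/k\ge c$, we obtain

$$(1-c)ks\le\overline U_k\le2ks,\qquad \overline U_k-E\ge cks\ \text{ on the box}. \tag{2}$$

**2. Summaries suffice.** Call a list of subsets of $J\subseteq F$ an *$\eta$-summary of $J$* if it contains $\emptyset$ and $J$ and, for every real $\lambda$, its largest value of $f_\lambda$ is at least $\max_{I\subseteq J}f_\lambda(I)-\eta$. We claim that any $\eta$-summary of $F$ gives a correct output.

Let $y=\overline U_k$. A maximizing vertex has $Q_y=0$. Moving $x_i$ from its lower to its upper endpoint changes $Q_y$ by

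$$w_i\left(2\widetilde x_i+2\alpha^2y-\beta(E+E')\right),$$

where $E$ and $E'$ are the means before and after the move. By (1) and (2), we have $0\le2\alpha^2y\le4$ and $|\beta(E+E')|\le4$. The change is therefore nonnegative if $\widetilde x_i>2$ and nonpositive if $\widetilde x_i<-4$. So fixing variables as in the preparation does not decrease $Q_y$, and some $I\subseteq F$ has $Q_y\ge0$. If $F$ is empty, the only remaining vertex is thus optimal.

On subsets of $F$, the function $Q_y$ differs by a constant from $f_\lambda$ with $\lambda=2\alpha^2y-2\beta E_0$. Hence an $\eta$-summary of $F$ contains a vertex with $Q_y\ge-\eta$. At this vertex, $g=y-E\ge ck/2$ by (2), and

$$y-U_k=\frac{g^2-k^2\sigma^2}{g+k\sigma}\le\frac{k^2\eta}{g}\le\frac{2k\eta}{c}=\frac{\varepsilon k}2 .$$

So $U^*\le\overline U_k\le U^*+\varepsilon k/2$, and $\varepsilon k/2\le\varepsilon ks$. It remains to show that each method searches an $\eta$-summary of $F$ within the stated time.

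**3. Merging.** *The unions of the members of an $\eta_1$-summary of $J$ and an $\eta_2$-summary of a disjoint set $J'$ form an $(\eta_1+\eta_2)$-summary of $J\cup J'$.*

Indeed, for $I\subseteq J$ and $I'\subseteq J'$,

$$f_\lambda(I\cup I')=f_{\lambda-2\beta e(I')}(I)+f_\lambda(I').$$

So $I$ can be replaced by a member of the first summary at a loss of at most $\eta_1$. By symmetry, $I'$ can then be replaced at a loss of at most $\eta_2$.

**4. Thinning.** *Thinning an $\eta_1$-summary of $J$ with $q$ cells gives an $\left(\eta_1+R_J^2/(4q^2)\right)$-summary with at most $2q+2$ members. The time is linear in $q$ plus the length of the list.*

The slope of the line of $I$ is $e(I)$. The lines are thus sorted by slope, and their envelope is found by a linear scan. A second scan assigns the cells. This gives the time and size bounds.

Adding an index $i\in J\setminus I$ to $I\subseteq J$ changes $f_\lambda$ by

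$$w_i\left(2\widetilde x_i+\lambda-\beta(2e(I)+w_i)\right),\qquad\text{where } 0\le\beta(2e(I)+w_i)\le4e(J).$$

So $\emptyset$ is optimal for $\lambda\le\lambda^-$, and $J$ is optimal for $\lambda\ge\lambda^+$. Both sets are kept.

Now let $\lambda\in[\mu_j,\mu_{j+1}]$, and suppose that $I_j$ is discarded. Then $u<j<v$, where $I_u$ and $I_v$ are the first and last sets of its cell. In particular, $\mu_u\le\lambda\le\mu_v$. Since $I_u$ is on top at $\mu_u$,

$$
\begin{aligned}
f_\lambda(I_j)-f_\lambda(I_u)&\le(\lambda-\mu_u)\left(e(I_j)-e(I_u)\right)\\
&\le(\mu_v-\mu_u)\left(e(I_v)-e(I_u)\right)\le\frac{(\tau_v-\tau_u)^2}4\le\frac{R_J^2}{4q^2}.
\end{aligned}
$$

This proves the statement.

**5. Prefixes.** Let $P_0,P_1,\ldots$ be the initial segments, with ties between midpoints broken by index. Let $\widehat m$ be the piecewise linear function through the points $(e(P_j),m(P_j))$. Its slopes $2\widetilde x_i$ are nonincreasing, so it is concave. Since the greedy order is optimal for the fractional knapsack problem, $m(I)\le\widehat m(e(I))$ for all $I\subseteq F$.

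On a piece of length $w_i$, the function $\widehat m(e)-\beta e^2+\lambda e$ exceeds its chord by at most $\beta w_i^2/4\le2/n$. So the prefixes form a $(2/n)$-summary, and $2/n\le\eta$ whenever this method is used.

The value of $U_k$ at $P_j$ is the value at $e=e(P_j)$ of

$$E_0+e+k\sqrt{M_0+\widehat m(e)-(E_0+e)^2}.$$

The radicand is concave and nonnegative, so this function is concave. Comparing $P_j$ with $P_{j+1}$ therefore shows on which side a best prefix lies, and we can use binary search.

When the search range is $[j_1,j_2]$, we keep the pair of $P_{j_1}$ and the unsorted set $P_{j_2}\setminus P_{j_1}$. Linear-time selection [6] gives the two middle prefixes in $O(j_2-j_1)$ steps. The range is halved each time, so the total is $O(n)$.

**6. Chain.** Free midpoints lie in $[-4,2]$, so by (1),

$$R_J=2(\widetilde x_{\max}-\widetilde x_{\min})+5e(J)\le22 .$$

By parts 3 and 4, each added index increases the error by at most $121/q^2\le\eta/n$. It requires merging two sorted lists of length $O(q)$ and thinning the result. We get an $\eta$-summary in $O(nq)=O(n^{3/2}\varepsilon^{-1/2})$ steps.

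**7. Tree.** The nodes of one level are disjoint runs in the order of midpoints. Their midpoint ranges have total length at most 6, and their values $e(J)$ sum to at most 2. So $\sum R_J\le22$ on each level.

Thinning at $J$ adds an error of at most $\eta R_J/(24d)$. The inner nodes occupy at most $d$ levels, so the total error is below $\eta$.

A child $J'$ of $J$ has $R_{J'}\le R_J$, so its list has at most $2q_J+2$ members. Thus we form $O(q_J^2)=O(1+dR_J/\eta)$ unions at $J$, and $O(n+d^2/\eta)$ in the whole tree.

This method is used only when $n^{-3}\le\varepsilon<8/(cn)$. Sorting therefore costs a further factor $O(\log n)$, and the total is $O(n\log n+\varepsilon^{-1}\log^3n)=O(\varepsilon^{-1}\log^3n)$. ∎

### Proof of Theorem 3.1

Correctness and the cost of preprocessing follow from Theorem 2.1.

Stage $j\ge1$ is executed only if $x$ lies in one of the two enclosures of stage $j-1$. Each of them is contained in an interval of length $\varepsilon_{j-1}k_0s\ge4^{-n}s$. Hence

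$$\Pr(\text{stage }j\text{ is executed})\le4k_0\phi\,\varepsilon_j . \tag{3}$$

Stage $j\ge 1$ takes $O(n^{3/2}\varepsilon_j^{-1/2})$ steps. This includes the last stage, which takes $O(n2^n)$ steps and has $\varepsilon_j<4^{-n}\le n^{-3}$. If $\varepsilon_j\ge n^{-3}$, then stage $j$ also takes $O(\varepsilon_j^{-1}\log^3n)$ steps.

By (3), each of the $O(\log n)$ stages with $\varepsilon_j\ge n^{-3}$ contributes $O(\phi\log^3n)$ to $\mathbb E\,T$. The other stages together contribute

$$O\Big(\phi n^{3/2}\sum_{\varepsilon_j<n^{-3}}\sqrt{\varepsilon_j}\Big)=O(\phi).$$

This proves claim 1.

If the algorithm stops at stage 0, then $T=O(1)$. If it stops at stage $j\ge1$, then summing a geometric series gives $T\le Cn^{3/2}\varepsilon_j^{-1/2}$ for a constant $C$. So for $t$ above a constant, $T>t$ implies that the first stage $j\ge1$ with $\varepsilon_j<C^2n^3/t^2$ is executed. Now (3) gives claim 2.

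Finally, stopping at stage $j\ge1$ contributes at most $4k_0\phi\varepsilon_j\cdot C^2n^3/\varepsilon_j=O(\phi n^3)$ to $\mathbb E\,T^2$. There are $O(n)$ stages, which gives claim 3. ∎

### Proof of Theorem 4.1

Discard the numbers larger than $B$. If their remaining sum differs from $2B$, append the absolute value of the difference. This standard reduction gives positive integers $a_1,\ldots,a_\ell$ with sum $A=O(\nu B)$. We must decide whether some signed sum $Z=\sum\pm a_i$ is zero.

We use the intervals from the hardness proof of [11], with a rational padding value. Put

$$k=k_0,\qquad \kappa=1+k^2,\qquad n=2\ell,\qquad S=\frac1\ell\sum a_i^2 .$$

By bisection, find a rational $N>0$ of polynomial length for which

$$\rho=\frac{2S-(k^2-1)N^2}4\in\left[0,\frac1{8n^2}\right].$$

Since $S\ge1$, we have $N>1/k$, and so $y=\kappa N/2$ exceeds 1. Also, $N=O(A)$.

Take the $\ell$ intervals $[-a_i,a_i]$ and $\ell$ copies of $[N,N]$. At every vertex,

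$$M=\frac{S+N^2}2=\rho+\frac{y^2}\kappa,\qquad E=\frac y\kappa+\frac Zn .$$

Let $\gamma$ be the largest power of 2 not exceeding $1/(8n^2(N+1))$. Consider $x=y-z$ with $0\le z<\gamma$. Completing the square gives

$$Q_x=M-\frac{x^2}\kappa-\beta\left(E-\frac x\kappa\right)^2=\rho+\frac{z(2y-z)}\kappa-\beta\left(\frac Zn+\frac z\kappa\right)^2 .$$

- If some vertex has $Z=0$, then at this vertex $Q_x\ge(z/\kappa)(2y-z-\alpha^2z)\ge0$. So $x$ is not a guaranteed outlier.
- Otherwise, $|Z/n+z/\kappa|\ge1/(2n)$ at every vertex, and there $Q_x\le\rho+N\gamma-\beta/(4n^2)<0$. The coefficient of $x_i^2$ in $Q_x$ is $1/n-\beta/n^2>0$, so $Q_x$ attains its maximum on the box at a vertex. So $x$ is a guaranteed outlier.

Thus the verdict on any $x\in(y-\gamma,y]$ solves our instance.

Let $H$ be the least power of 2 exceeding both $y$ and $2s$. Since $1/2\le s^2\le M$, we have $H=O(A)$, and $\theta=\min\{\gamma,4^{-n}/2\}$ defines a fine uniform distribution. All input lengths are polynomial in $\ell$ and $\log A$.

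The window $(y-\gamma,y]$ has probability $\gamma/H=\Omega(n^{-2}A^{-2})$. Conditioned on this window, the assumed algorithm therefore has

$$\mathbb E\,T^p\le A^2\,\mathrm{poly}(\ell,\log A).$$

Choose a uniformly random grid point in the window and run the algorithm on it. By Markov's inequality, it stops within $A^{2/p}\,\mathrm{poly}(\ell,\log A)$ bit operations with probability at least $2/3$. If it has not stopped by then, answer arbitrarily. ∎

### Proof of Theorem 5.1

By symmetry, assume that $x>\overline U$. Then $x>E$ on the whole box, so $\overline U_k\ge x$ holds exactly when $k\ge\underline r$. Hence $\underline r>k_0$ and, by continuity, $\overline U_{\underline r}=x$. In particular, $\underline r$ is attained at a vertex, which settles the case of bounded $n$.

Otherwise, normalize the data and $x$ as in Section 2. By (2), a maximizer of $U_k$ has $\sigma\ge cs$. Therefore,

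$$\overline U_{k'}-\overline U_k\ge cs\,(k'-k)\qquad\text{for }k'\ge k\ge k_0. \tag{4}$$

Also by (2), $\underline r$ lies between $\max\{k_0,x/(2s)\}$ and $2x/s$. The ratio of these bounds is at most 4.

We bisect this bracket. At the current midpoint $k$, apply Theorem 2.1 with accuracy $c\varepsilon/4$.

- If the enclosure contains $x$, then (4) gives $|k-\underline r|\le\varepsilon k/4\le\varepsilon\underline r$, and we return $k$.
- Otherwise, we learn which half of the bracket contains $\underline r$.

After $O(\log(2/\varepsilon))$ rounds, the bracket is shorter than $\varepsilon\underline r$, and any of its points can be returned. ∎
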